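\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dm}[1]{\frac{\delta #1}{\delta\mu}}

\title{Mean-field control under pathwise state-law constraints:\\ The Lagrange multiplier as a boundary pressure}
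\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how a social planner prices an almost sure constraint $\psi(t,X_t,\Law(X_t))\geq0$ that no agent ever touches. We consider drift control of a Brownian motion, with a cost that may depend on the joint law of state and control. We assume that, along the optimum, the constraint defines a smooth compact moving wall that starts away from the initial states. We prove a stochastic maximum principle in normal form, with no qualification condition on the law dependence, and we show that it is sufficient for convex problems. The multiplier is a unique deterministic measure on the wall, and it enters the adjoint equation of every agent. When the cost is quadratic in the control, we identify this measure from the law of the optimal state alone: it is the rate of near misses, and its density is a boundary pressure determined by the quadratic vanishing of the state density. For the minimal energy problem under $X_t\geq\E[X_t]-1$, the planner's cost grows linearly in the horizon, whereas the cost of the unique mean field game equilibrium, which ignores the pressure, grows cubically. Both constants are explicit.
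\end{abstract}

\section{Introduction}

In many population models, the set of states allowed to one agent depends on where the other agents are. Examples are a floor on wealth indexed to average wealth, or a bound on the distance from the center of a swarm. Bo et al.~\cite{BWY} formulate such requirements as pathwise state-law constraints in mean-field control (MFC), and they treat singular controls in \cite{BWY2}. Their stochastic maximum principle (SMP) attaches to the constraint
\begin{align}\label{con}
\psi(t,X_t,\Law(X_t))\geq0,\qquad \d t\times\d\Pb\text{-a.e.},
\end{align}
a square-integrable multiplier $\eta$ that vanishes off the contact set. The term $\E'[\pa_\mu\psi\,\eta']$ in their backward SDE (BSDE) charges each agent for moving the constraint of those who are in contact with it. However, under nondegenerate noise and a square-integrable drift, no agent is ever in contact. Does the charge then disappear, and if not, what determines it?

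Earlier work on stochastic control mostly covers the two cases in which one argument of $\psi$ is absent. When $\psi$ does not depend on the law, Lasry and Lions \cite{LL} describe the blow-up of the value function and the optimal drift at the boundary; De Angelis and Ekstr\"om \cite{DE} construct optimal controls in strong form for quadratic costs; Lise and Touzi \cite{LT} represent path-dependent problems by singular BSDEs; Porretta and Ricciardi \cite{PR} and Graber and Rosengartner \cite{GR} study ergodic mean field games (MFG) and the vanishing of the density at the boundary. The domain is prescribed in these works, so moving it needs no price.

When $\psi$ depends on the law alone, the constraint can be active and its multiplier is a measure in time. In this direction, Frankowska et al.~\cite{FZZ} and Hu et al.~\cite{HTX} obtain necessary conditions under expectation constraints; Daudin \cite{Daudin} derives an optimality system for convex constraints with a strictly feasible initial law, and proves that the multiplier has a bounded density before the terminal time under a transversality condition; Germain et al.~\cite{GPW} characterize the value by a level-set method. One can rewrite \eqref{con} as $\int\psi(t,x,\mu_t)^-\mu_t(\d x)\leq0$. This functional is nonnegative and has zero derivative at feasible laws that do not charge $\{\psi=0\}$, so both strict feasibility and transversality fail.

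We answer the question above for one constraint of the form \eqref{con}, with additive Brownian noise and an unrestricted drift. We assume that the \emph{wall} $\{(t,x):\psi(t,x,\Law(X_t))=0\}$ of the optimal state is nondegenerate in the sense of Definition~\ref{def:wall}. For a general cost with joint law dependence, the multiplier is a unique deterministic measure $\pi$ on the wall, and the charge is $\int\pa_\mu\psi\,\d\pi$ (Theorem~\ref{thm:smp}). No sign or smallness condition on $\pa_\mu\psi$ is needed. The reason is that agents in a thin layer along the wall can be displaced with almost no effect on the law. The conditions are sufficient for convex problems (Proposition~\ref{prop:suff}).

Our main result, Theorem~\ref{thm:pressure}, computes $\pi$ when the cost is quadratic in the control. Write $\Psi(t,x)=\psi(t,x,\Law(X_t))$, let $m$ be the density of the optimal state, and let $\tau_\ep$ be the first time at which $\Psi(t,X_t)\leq\ep$. Then
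\begin{align*}
\pi(\d t,\d x)=\lim_{\ep\to0}\frac1\ep\,\Pb\left(\tau_\ep\in\d t,\ X_{\tau_\ep}\in\d x,\ \tau_\ep<T\right)
=\frac{|\nabla\Psi|}{2}\,\frac{m}{\Psi^2}\Big|_{\Psi=0+}\d S(x)\,\d t .
\end{align*}
Thus the constraint is priced by the agents who nearly violate it, and the optimality system closes without a complementarity condition. The effect can be large. For the constraint $X_t\geq\E[X_t]-1$, ignoring it raises the energy cost from order $T$ to order $T^3$ (Theorem~\ref{thm:example}). The same example shows that the SMP of \cite{BWY} cannot hold as stated (Remark~\ref{rem:fail}).

Several of our tools are borrowed. The logarithmic transformation goes back to Fleming \cite{Fleming}, and the linearization of an MFC problem by mixing laws follows \cite{BC,Daudin}. The pursuit of a Brownian path at finite energy is adapted from Lifshits and Setterqvist \cite{LS}. Reading the lost mass of a local martingale as a boundary measure is the idea of F\"ollmer's exit measure \cite{F72}. For a prescribed wall, the product of normal derivatives in our pressure formula is a parabolic form of Hadamard's domain variation formula. Our contribution is to show that this quantity is the Lagrange multiplier when the wall is moved by the controlled law itself.

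Section~\ref{sec:rule} formulates the problem and constructs the multiplier. Section~\ref{sec:smp} proves the necessary and the sufficient SMP. Section~\ref{sec:quad} identifies the multiplier for quadratic costs and solves the example. Appendix~\ref{app} contains the proofs of four auxiliary lemmas.

\medskip
\noindent{\bf Notations.}\quad The following symbols are used throughout.
\begin{center}
\begin{tabular}{ll}
$\Law(\xi)$ & Law of a random variable $\xi$\\
$\mathcal P_2$, $\Wc_1$ & Laws with finite second moment; the $1$-Wasserstein distance\\
$\mathbb L^2$ & Progressive processes $\beta$ with $\E\int_0^T|\beta_t|^2\d t<\infty$\\
$\dm{}$; $\pa_\mu$, $\pa_\nu$ & Linear derivative; partial L-derivatives in state and control, as in \cite{ABC}\\
$\E'$ & Expectation over an independent copy\\
$\E[\xi;E]$, $\pi(\zeta)$ & $\E[\xi\mathbf 1_E]$ and $\int\zeta\,\d\pi$\\
$H(P|Q)$, $\d S$ & Relative entropy; surface measure in $\R^n$ (counting measure if $n=1$)
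\end{tabular}
\end{center}

\section{Lagrange Multipliers on the Moving Wall}\label{sec:rule}

\subsection{Formulation of the constrained MFC problem}

Fix $T>0$ and a law $\mu_0$ on $\R^n$. A \emph{basis} is a filtered probability space satisfying the usual conditions, with an $n$-dimensional Brownian motion $W$ and an $\F_0$-measurable $X_0$ of law $\mu_0$. A \emph{control} is an $\R^n$-valued process $\alpha\in\mathbb L^2$ on a basis. Its state and cost are
\begin{align*}
X_t=X_0+\int_0^t\alpha_s\d s+W_t,\qquad
J(\alpha)=\E\left[\int_0^Tf(t,X_t,\rho_t,\alpha_t)\d t+g(X_T,\mu_T)\right],
\end{align*}
where $\mu_t=\Law(X_t)$ and $\rho_t=\Law(X_t,\alpha_t)$. Since $\alpha$ is the total drift, an uncontrolled McKean--Vlasov drift can be absorbed in $f$.

A control is \emph{admissible} if it satisfies \eqref{con}. An admissible control is \emph{locally optimal} if it minimizes $J$ among the admissible controls in an $\mathbb L^2$-neighborhood on its own basis. It is \emph{optimal} if it minimizes $J$ among admissible controls on all bases.

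We call $\varphi(t,x,\mu)$ \emph{regular} if it has a linear derivative $\dm\varphi(t,x,\mu)(y)$, normalized to vanish at $y=0$, and the following hold. The functions $\varphi$ and $\dm\varphi$ are smooth in $(t,x)$ and in $(t,x,y)$, respectively. Each $(t,x)$-derivative of $\varphi$ of positive order is bounded. The function $\pa_\mu\varphi=\nabla_y\dm\varphi$ and each of its $(t,x,y)$-derivatives are bounded, and $\pa_\mu\varphi$ is uniformly $\Wc_1$-Lipschitz in $\mu$. A regular function satisfies, uniformly in its arguments,
\begin{align}\label{taylor}
\varphi(t,x',\mu')-\varphi(t,x,\mu)&=\nabla_x\varphi(t,x,\mu)\cdot(x'-x)+\int\dm\varphi(t,x,\mu)\,\d(\mu'-\mu)\nonumber\\
&\quad+O\left(|x'-x|^2+\Wc_1(\mu,\mu')^2\right).
\end{align}

\begin{ass}\label{ass1}
\begin{itemize}
\item[{\rm(A1)}] The functions $f,g$ are Borel, differentiable in $(x,u)$ and L-differentiable in the law, and $f(\cdot,0,\delta_0,0)$ is bounded. Their derivatives are jointly continuous in the variables other than $t$. They grow at most linearly, uniformly in $t$, in the Euclidean variables and in the square root of the second moment of the law.
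\item[{\rm(A2)}] The real function $\psi$ is regular, and $\mu_0$ has compact support.
\end{itemize}
\end{ass}

Assumption~\ref{ass1} is in force from now on. To an admissible control we associate
\begin{align*}
\Psi(t,x)=\psi(t,x,\mu_t),\qquad D=\{\Psi>0\},\qquad \Gamma=\{\Psi=0\}.
\end{align*}
We call $\Gamma\subset[0,T]\times\R^n$ its wall, and write $D_t,\Gamma_t$ for the sections at time $t$. By continuity, \eqref{con} holds a.s.\ for all $t$ at once.

\begin{definition}\label{def:wall}
The wall is nondegenerate if there is $\ep_0>0$ such that $\{|\Psi|\leq\ep_0\}$ is compact, the spatial gradient $\nabla\Psi$ does not vanish on this set, and $\Psi(0,\cdot)>\ep_0$ on $\supp\mu_0$.
\end{definition}

For instance, let $\psi(x,\mu)=\varphi(x-\int\phi\,\d\mu)$, where $\varphi$ and $\phi$ are smooth with bounded derivatives, $\{|\varphi|\leq1\}$ is compact and $0$ is a regular value of $\varphi$. If $\psi(\cdot,\mu_0)>0$ on $\supp\mu_0$, then every admissible control has a nondegenerate wall.

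For the rest of Sections~\ref{sec:rule} and \ref{sec:smp}, fix an admissible $\alpha$ with nondegenerate wall. For $0\leq\ep\leq\ep_0$, put
\begin{align*}
d_t=\Psi(t,X_t),\quad \n_t=\nabla\Psi(t,X_t),\quad \tau_\ep=\inf\{t:d_t\leq\ep\}\wedge T,\quad E_\ep=\{\tau_\ep<T\}.
\end{align*}
The letter $\zeta$ always denotes a continuous real function on $[0,T]\times\R^n$, and $\zeta_t=\zeta(t,X_t)$. Applying It\^o's formula to $y\mapsto\nabla_x^j\dm\psi(y)$, we obtain, for $j\geq0$ and $s<t$,
\begin{align}\label{walltime}
\sup_x|\nabla^j\Psi(t,x)-\nabla^j\Psi(s,x)|\leq C_j\int_s^t(1+\E|\alpha_r|)\,\d r.
\end{align}
Hence $d$ is an It\^o process with drift in $\mathbb L^2$ and bounded volatility $\n$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[No contact]\label{lem:nocontact}
Almost surely, $\min_{t\in[0,T]}d_t>0$. In particular, $\Pb(E_\ep)\to0$ as $\ep\to0$.
\end{lemma}

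\begin{lemma}[Tracking]\label{lem:track}
Let $S$ be a vector It\^o process with drift in $\mathbb L^2$ and bounded volatility, and let $\eta>0$. There is an adapted absolutely continuous process $\kappa$ with $\kappa_0=S_0$ and $\dot\kappa\in\mathbb L^2$ such that $\sup_t|S_t-\kappa_t|\leq\eta$ a.s. We call $\kappa$ an $\eta$-tracker of $S$.
\end{lemma}

\subsection{Shifts of the state process}

A \emph{shift} is a process $\ell_t=\int_0^t\dot\ell_s\d s$ with $\dot\ell\in\mathbb L^2$. It is \emph{bounded} if $|\ell|$ is bounded by a constant. The control $\alpha+h\dot\ell$ has state $X+h\ell$. By (A1) and dominated convergence, its cost has the derivative
\begin{align*}
DJ(\ell)=\E\left[\int_0^T\left(F^x_t\cdot\ell_t+F^u_t\cdot\dot\ell_t\right)\d t+G\cdot\ell_T\right]
\end{align*}
at $h=0$, with the square-integrable coefficients
\begin{align*}
F^x_t&=\nabla_xf(t,X_t,\rho_t,\alpha_t)+\E'[\pa_\mu f(t,X'_t,\rho_t,\alpha'_t)(X_t,\alpha_t)],\\
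F^u_t&=\nabla_uf(t,X_t,\rho_t,\alpha_t)+\E'[\pa_\nu f(t,X'_t,\rho_t,\alpha'_t)(X_t,\alpha_t)],\\
G&=\nabla_xg(X_T,\mu_T)+\E'[\pa_\mu g(X'_T,\mu_T)(X_T)].
\end{align*}
A shift acts on the constraint both directly and through the law. Set
\begin{align*}
z_\ell(t,x)=\E[\pa_\mu\psi(t,x,\mu_t)(X_t)\cdot\ell_t],\qquad \Ac_t\ell=\n_t\cdot\ell_t+z_\ell(t,X_t).
\end{align*}
The function $z_\ell$ is continuous, and $|z_\ell(t,x)|\leq C\,\E|\ell_t|$. For a bounded shift, \eqref{taylor} gives, uniformly in $(t,\omega)$,
\begin{align}\label{lin}
\psi(t,X_t+h\ell_t,\Law(X_t+h\ell_t))=d_t+h\Ac_t\ell+O(h^2).
\end{align}
We say that a property holds \emph{near the wall} if there is a constant $\ep>0$ such that, a.s., it holds for all $t$ with $d_t\leq\ep$. The following lemma takes the place of a constraint qualification.

\begin{lemma}\label{lem:layer}
Given $\zeta$ and $\delta>0$, there are $\ep,\eta>0$ and a smooth compactly supported field $\xi:[0,T]\times\R^n\to\R^n$, vanishing on $\{0\}\times\supp\mu_0$, such that
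\begin{itemize}
\item[{\rm(i)}] $|\nabla\Psi(t,x)\cdot w-\zeta(t,x)|\leq\delta$ whenever $|\Psi(t,x)|\leq\ep$ and $|w-\xi(t,x)|\leq\eta$;
\item[{\rm(ii)}] an $\eta$-tracker $\ell^{\zeta,\delta}$ of $\xi(t,X_t)$ is a bounded shift with $|z_{\ell^{\zeta,\delta}}|\leq\delta$.
\end{itemize}
In particular, $|\Ac_t\ell^{\zeta,\delta}-\zeta_t|\leq2\delta$ near the wall.
\end{lemma}

\begin{proof}
For $\ep<\ep_0/3$, multiply $\zeta\nabla\Psi/|\nabla\Psi|^2$ by a continuous $[0,1]$-valued cutoff equal to $1$ on $\{|\Psi|\leq\ep\}$ and to $0$ on $\{|\Psi|\geq2\ep\}$. Mollification gives a smooth field $\xi$, supported in $\{|\Psi|<3\ep\}$ and bounded independently of $\ep$, with $|\nabla\Psi\cdot\xi-\zeta|\leq\delta/2$ on $\{|\Psi|\leq\ep\}$. Then (i) holds for small $\eta$. The tracker starts from $0$ and satisfies
\begin{align*}
\sup_t\E|\ell^{\zeta,\delta}_t|\leq C\,\Pb\left(\min\nolimits_td_t\leq3\ep\right)+\eta .
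\end{align*}
By Lemma~\ref{lem:nocontact}, (ii) holds when $\ep$ and $\eta$ are small.
\end{proof}

Taking $\zeta=2$ and $\delta=1/2$, we fix a bounded shift $\ell^0$ such that $\Ac\ell^0\geq1$ and $\n\cdot\ell^0\geq1$ near the wall.

\subsection{The multiplier rule}

\begin{prop}[KKT condition]\label{prop:rule}
If $\alpha$ is locally optimal, there is a finite nonnegative measure $\pi$ on $\Gamma$ such that, for every bounded shift $\ell$ and every $\zeta$,
\begin{align}\label{rule}
\Ac_t\ell\geq\zeta_t\ \text{ near the wall}\quad\Longrightarrow\quad DJ(\ell)\geq\pi(\zeta).
\end{align}
\end{prop}

\begin{proof}
Suppose first that $\Ac\ell$ is at least a positive constant near the wall. By \eqref{lin}, $\alpha+h\dot\ell$ is admissible for small $h>0$, so $DJ(\ell)\geq0$. Applying this to $\ell+\delta'\ell^0$ and letting $\delta'\downarrow\delta\geq0$, we obtain
\begin{align}\label{pos}
\Ac\ell\geq-\delta\ \text{ near the wall}\quad\Longrightarrow\quad DJ(\ell)\geq-\delta\,DJ(\ell^0).
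\end{align}
Consequently, $|DJ(\ell)|\leq\delta\,DJ(\ell^0)$ if $|\Ac\ell|\leq\delta$ near the wall. This bound shows that
\begin{align*}
\pi(\zeta):=\lim_{\delta\to0}DJ(\ell^{\zeta,\delta})
\end{align*}
exists, does not depend on the choices in Lemma~\ref{lem:layer}, and is linear in $\zeta$.

If $\zeta\geq0$ on $\Gamma$, compactness gives $\zeta\geq-\delta$ on $\{|\Psi|\leq\ep\}$ for small $\ep$. Then \eqref{pos} yields $\pi(\zeta)\geq0$. Thus $\pi(\zeta)$ depends only on $\zeta|_\Gamma$ and defines a positive linear functional on $C(\Gamma)$, that is, a finite measure. Finally, \eqref{rule} follows by applying \eqref{pos} to $\ell-\ell^{\zeta,\delta}$ and letting $\delta\to0$.
\end{proof}

\section{The Stochastic Maximum Principle}\label{sec:smp}

For a finite nonnegative measure $\pi$ on $\Gamma$, define the c\`adl\`ag processes
\begin{align*}
A_t&=\int_{\Gamma\cap\{s\leq t\}}\pa_\mu\psi(s,x,\mu_s)(X_s)\,\pi(\d s,\d x),\\
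Y^0_t&=\E\left[G+\int_t^TF^x_s\d s-(A_T-A_t)\,\Big|\,\F_t\right].
\end{align*}
The total variation of $A$ is bounded, and $\E[\sup_t|Y^0_t|^2]<\infty$. Since $\pi(z_\ell)=\E\int\ell\cdot\d A$, Fubini's theorem gives, for every shift,
\begin{align}\label{Lambda}
\Lambda(\ell):=DJ(\ell)-\pi(z_\ell)=\E\int_0^T(F^u_t+Y^0_t)\cdot\dot\ell_t\,\d t .
\end{align}

\subsection{Necessary conditions}

\begin{theorem}[SMP under a pathwise state-law constraint]\label{thm:smp}
Let Assumption~\ref{ass1} hold, and let $\alpha$ be locally optimal with nondegenerate wall. There is a unique triple $(Y,M,\pi)$, where $Y,M$ are adapted c\`adl\`ag processes and $\pi$ is a finite nonnegative measure on $\Gamma$, with the following properties.
\begin{itemize}
\item[{\rm(i)}] {\rm(adjoint equation)} We have $\sup_t\E|Y_t|<\infty$ and $M_0=0$, the process $M_{\cdot\wedge\tau_\ep}$ is a martingale for each $\ep\in(0,\ep_0]$, and
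\begin{align}\label{bsde}
Y_t=G+\int_t^TF^x_s\d s-\int_{\Gamma\cap\{s>t\}}\pa_\mu\psi(s,x,\mu_s)(X_s)\,\pi(\d s,\d x)-(M_T-M_t).
\end{align}
\item[{\rm(ii)}] {\rm(first-order condition)} $Y_t+F^u_t=0$ holds $\d t\times\d\Pb$-a.e.
\item[{\rm(iii)}] {\rm(boundary condition)} On $E_\ep$, set $\lambda_\ep=(-Y_{\tau_\ep}\cdot\n_{\tau_\ep})^+/|\n_{\tau_\ep}|^2$. Then, for every $\zeta$,
\begin{align*}
\lim_{\ep\to0}\E\left[|Y_{\tau_\ep}+\lambda_\ep\n_{\tau_\ep}|;E_\ep\right]=0,\qquad
\lim_{\ep\to0}\E\left[\lambda_\ep\zeta_{\tau_\ep};E_\ep\right]=\pi(\zeta).
\end{align*}
\end{itemize}
The measure $\pi$ is the one in Proposition~\ref{prop:rule}.
\end{theorem}

\begin{remark}
Equation \eqref{bsde} contains $\pa_\mu\psi$ but not $\nabla_x\psi$. The direct effect of the wall on an agent is carried by the local martingale $M$. Indeed, if $M$ is a true martingale, then $Y=Y^0$, and {\rm(iii)} forces $\pi=0$. Condition {\rm(iii)} replaces complementary slackness.
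\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:smp}]
Condition (ii) determines $Y$ on $[0,T)$, then (iii) determines $\pi$, and \eqref{bsde} determines $Y_T$ and $M$. This proves uniqueness.

For existence, take $\pi$ from Proposition~\ref{prop:rule} and set $N=F^u+Y^0\in\mathbb L^2$. Replacing $\zeta$ by $\zeta+z_\ell$ in \eqref{rule}, we get, for bounded shifts,
\begin{align}\label{key}
\n_t\cdot\ell_t\geq\zeta_t\ \text{ near the wall}\quad\Longrightarrow\quad\Lambda(\ell)\geq\pi(\zeta).
\end{align}
In particular, $\Lambda(\ell)=0$ if $\ell$ vanishes near the wall.

\smallskip
\emph{Step 1: the adjoint equation.} Let $\kappa$ be an $\ep/8$-tracker of $d$. Composing $\kappa/\ep$ with a smooth $[0,1]$-valued function equal to $0$ below $5/8$ and to $1$ above $7/8$, we obtain an adapted absolutely continuous process $\chi^\ep$ such that
\begin{align}\label{chi}
\dot\chi^\ep\in\mathbb L^2,\qquad \chi^\ep_t=1\ \text{ if }d_t\geq\ep,\qquad \chi^\ep_t=0\ \text{ if }d_t\leq\ep/2 .
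\end{align}
For bounded progressive $K$, the bounded shift $\chi^\ep_t\int_0^tK_s\d s$ vanishes near the wall. Hence
\begin{align*}
0=\E\int_0^TK_t\cdot\left(\chi^\ep_tN_t+\int_t^T\dot\chi^\ep_sN_s\d s\right)\d t,
\end{align*}
which yields
\begin{align}\label{Nrep}
\chi^\ep_tN_t=-\E\left[\int_t^T\dot\chi^\ep_sN_s\d s\,\Big|\,\F_t\right],\qquad\d t\times\d\Pb\text{-a.e.}
\end{align}
The right side has a c\`adl\`ag version that vanishes at $T$. Along $\ep=\ep_0/j$, Lemma~\ref{lem:nocontact} shows that, a.s., $\chi^\ep\equiv1$ for large $j$. So these versions eventually coincide, and their limit is an adapted c\`adl\`ag representative of $N$ with $N_T=0$. For this representative, \eqref{Nrep} holds for all $t$.

Since $\chi^\ep=1$ on $[0,\tau_\ep]$, it follows that
\begin{align}\label{Nstop}
N_{t\wedge\tau_\ep}=-\E\left[\int_0^T\dot\chi^\ep_sN_s\d s\,\Big|\,\F_{t\wedge\tau_\ep}\right]
\end{align}
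is a martingale. Thus $Y:=Y^0-N$ satisfies (ii) and \eqref{bsde}, with $M$ as required.

\smallskip
\emph{Step 2: testing at time $\tau_\ep$.} Let $\theta_\ep$ be $\F_{\tau_\ep}$-measurable vectors with $|\theta_\ep|\leq C_0$ and $\theta_\ep\cdot\n_{\tau_\ep}\geq\zeta_{\tau_\ep}$ on $E_\ep$. We claim that
\begin{align}\label{claim}
\liminf_{\ep\to0}\E[\theta_\ep\cdot N_{\tau_\ep}]\geq\pi(\zeta).
\end{align}
The process $(1-\chi^\ep)\theta_\ep$ vanishes on $[0,\tau_\ep]$, so it is a bounded shift. By \eqref{Nstop},
\begin{align*}
\E[\theta_\ep\cdot N_{\tau_\ep}]=\Lambda((1-\chi^\ep)\theta_\ep).
\end{align*}
This shift may violate the hypothesis of \eqref{key} once the state has moved away from $X_{\tau_\ep}$. We correct it at negligible cost.

Fix $\delta>0$. On the compact set $\{|\Psi|\leq\ep_0\}$, the functions $\theta\cdot\nabla\Psi-\zeta$ with $|\theta|\leq C_0$ are bounded in absolute value by some $C_1$ and are equicontinuous. Choose $\eta>0$ so that they vary by at most $\delta$ between points with $|t-s|+|x-y|\leq3\eta$. Let $\bar\kappa$ be an $\eta$-tracker of $X$, and put
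\begin{align*}
r^\ep_t=\min\left\{1,\ \frac1\eta\int_{t\wedge\tau_\ep}^t(1+|\dot{\bar\kappa}_s|)\d s\right\},\qquad
\ell=(1-\chi^\ep)\theta_\ep+C_1r^\ep\ell^0 .
\end{align*}
Near the wall we have $t>\tau_\ep$, $\chi^\ep_t=0$ and $\n_t\cdot\ell^0_t\geq1$. If $r^\ep_t<1$, then $|t-\tau_\ep|+|X_t-X_{\tau_\ep}|\leq3\eta$, so $\n_t\cdot\ell_t\geq\zeta_t-\delta$. If $r^\ep_t=1$, the same inequality follows from the choice of $C_1$. By \eqref{key},
\begin{align*}
\E[\theta_\ep\cdot N_{\tau_\ep}]\geq\pi(\zeta)-\delta\pi(1)-C_1\Lambda(r^\ep\ell^0).
\end{align*}
The time derivative of $r^\ep\ell^0$ is bounded by $C\mathbf 1_{E_\ep}(1+|\dot{\bar\kappa}|+|\dot\ell^0|)$, where $C$ and $\bar\kappa$ do not depend on $\ep$. It therefore tends to $0$ in $\mathbb L^2$. Letting $\ep\to0$ and then $\delta\to0$ proves \eqref{claim}.

\smallskip
\emph{Step 3: the boundary condition.} Note that $N_{\tau_\ep}=0$ off $E_\ep$. On $E_\ep$, let $\Pi$ be the projection onto the ray $\R_+\n_{\tau_\ep}$, and put $w=N_{\tau_\ep}-\Pi N_{\tau_\ep}$. Then $w\cdot\n_{\tau_\ep}\leq0$ and $w\cdot N_{\tau_\ep}=|w|^2$. Taking $\theta_\ep=-w/|w|$, with $0/0=0$, and $\zeta=0$ in \eqref{claim} gives $\E[|w|;E_\ep]\to0$. Taking $\theta_\ep=\pm\zeta_{\tau_\ep}\n_{\tau_\ep}/|\n_{\tau_\ep}|^2$ and the functions $\pm\zeta$ gives
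\begin{align*}
\E\left[\zeta_{\tau_\ep}N_{\tau_\ep}\cdot\n_{\tau_\ep}/|\n_{\tau_\ep}|^2;E_\ep\right]\to\pi(\zeta).
\end{align*}
These two limits give (iii) with $N$ in place of $-Y$. Since $\Pi$ is $1$-Lipschitz and $\E[|Y^0_{\tau_\ep}|;E_\ep]\to0$, (iii) follows. They also show that $\E|N_{\tau_\ep}|$ stays bounded as $\ep\to0$. By Fatou's lemma and \eqref{Nstop}, $\E|N_t|\leq\liminf_{\ep\to0}\E|N_{\tau_\ep}|$ for all $t$. Hence $\sup_t\E|Y_t|<\infty$.
\end{proof}

\subsection{Sufficient conditions}

\begin{lemma}\label{lem:converse}
Suppose that $(Y,M,\pi)$ satisfies {\rm(i)--(iii)} of Theorem~\ref{thm:smp}. Then \eqref{key} holds for every shift, bounded or not.
\end{lemma}

\begin{proof}
Put $N=Y^0-Y$. Then $N=F^u+Y^0$ a.e., $N_T=0$, and $N_{\cdot\wedge\tau_\ep}$ is a martingale. For a bounded shift,
\begin{align*}
\E\int_0^{\tau_\ep}N_t\cdot\dot\ell_t\,\d t=\E[N_{\tau_\ep}\cdot\ell_{\tau_\ep};E_\ep].
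\end{align*}
This follows by conditioning if the total variation of $\ell$ is bounded. In general, stop $\ell$ when its variation reaches $j$ and use dominated convergence on both sides. Letting $\ep\to0$ and using (iii), we obtain
\begin{align*}
\Lambda(\ell)=\lim_{\ep\to0}\E[\lambda_\ep\n_{\tau_\ep}\cdot\ell_{\tau_\ep};E_\ep]\geq\pi(\zeta).
\end{align*}
For a general shift, let $c$ bound $|\zeta|$ on $\{|\Psi|\leq\ep_0\}$, and set $\vartheta=\min\{1,j/|\ell|\}$ for $j\geq1$. The bounded shift $\ell^{(j)}=\vartheta\ell+c(1-\vartheta)\ell^0$ still satisfies $\n\cdot\ell^{(j)}\geq\zeta$ near the wall. It equals $\ell$ on $\{\sup_t|\ell_t|\leq j\}$, and $|\dot\ell^{(j)}|\leq C(|\dot\ell|+|\dot\ell^0|)$. Hence $\Lambda(\ell^{(j)})\to\Lambda(\ell)$.
\end{proof}

\begin{prop}[Sufficient SMP]\label{prop:suff}
Assume that $J$ is convex on $\mathbb L^2$ and that $(x,\xi)\mapsto\psi(t,x,\Law(\xi))$ is concave on $\R^n\times L^2(\Omega;\R^n)$ for each $t$. Let $\alpha$ be admissible with nondegenerate wall, and let $(Y,M,\pi)$ satisfy {\rm(i)--(iii)}. If $a\in C([0,T])$ and a control $\tilde\alpha$ on the same basis satisfies $\psi(t,\tilde X_t,\Law(\tilde X_t))\geq a(t)$ for all $t$, then
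\begin{align}\label{subgrad}
J(\tilde\alpha)\geq J(\alpha)+\int_\Gamma a(t)\,\pi(\d t,\d x).
\end{align}
In particular, $\alpha$ minimizes $J$ among the admissible controls on its basis.
\end{prop}

\begin{proof}
Let $\ell=\tilde X-X$. Concavity gives $a(t)\leq d_t+\n_t\cdot\ell_t+z_\ell(t,X_t)$. Apply Lemma~\ref{lem:converse} with $\zeta=a-\Psi-z_\ell$. Since $\pi(\Psi)=0$, we get $DJ(\ell)\geq\pi(a)$. Convexity of $J$ gives \eqref{subgrad}.
\end{proof}

\section{Quadratic Control Costs and MFG Problems}\label{sec:quad}

\subsection{The multiplier as a boundary pressure}

We now consider agents who pay a quadratic cost for deviating from a McKean--Vlasov drift $b$.

\begin{ass}\label{ass2}
With $\mu$ denoting the first marginal of $\rho$,
\begin{align*}
f(t,x,\rho,u)=\tfrac12|u-b(t,x,\mu)|^2+f_0(t,x,\mu).
\end{align*}
The functions $f_0$, $g$ and the components of $b$ are regular, and $b$ is bounded.
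\end{ass}

We use F\"ollmer's entropy formula \cite{F86} in the following form. Let $R$ be the law of $\d X=\beta(t,X)\d t+\d W$ with initial law $\mu_0$, where $\beta$ is bounded and Borel. If a control $\alpha$ has state law $P$, and $\bar\alpha$ is the drift of $X$ in its own filtration, then
\begin{align}\label{entropy}
\frac12\E\int_0^T|\alpha_t-\beta(t,X_t)|^2\d t=H(P|R)+\frac12\E\int_0^T|\alpha_t-\bar\alpha_t|^2\d t .
\end{align}
Conversely, every $P$ with initial law $\mu_0$ and $H(P|R)<\infty$ is the state law of a control with $\alpha=\bar\alpha$. This yields existence, as shown in Appendix~\ref{app}.

\begin{lemma}\label{lem:exist}
Under Assumptions~\ref{ass1} and \ref{ass2}, if an admissible control exists, then an optimal one exists.
\end{lemma}

Given an optimal $\alpha$, we write $b(t,x)$ for $b(t,x,\mu_t)$ and define the marginal costs
\begin{align*}
f_1(t,y)&=f_0(t,y,\mu_t)+\E\left[\dm{f_0}(t,X_t,\mu_t)(y)-(\alpha_t-b(t,X_t))\cdot\dm b(t,X_t,\mu_t)(y)\right],\\
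g_1(y)&=g(y,\mu_T)+\E\left[\dm g(X_T,\mu_T)(y)\right].
\end{align*}

\begin{theorem}[Pressure formula]\label{thm:pressure}
Let Assumptions~\ref{ass1} and \ref{ass2} hold. Let $\alpha$ be optimal with nondegenerate wall, and let $(Y,M,\pi)$ be given by Theorem~\ref{thm:smp}.
\begin{itemize}
\item[{\rm(i)}] {\rm(near misses)} For every continuous $\zeta$,
\begin{align*}
\pi(\zeta)=\lim_{\ep\to0}\frac1\ep\,\E\left[\zeta(\tau_\ep,X_{\tau_\ep});\tau_\ep<T\right].
\end{align*}
\item[{\rm(ii)}] {\rm(pressure)} For $0<t<T$, the state $X_t$ has a continuous density $m(t,\cdot)$, and
\begin{align}\label{pressure}
p(t,x)=\frac{|\nabla\Psi(t,x)|}{2}\lim_{D_t\ni y\to x}\frac{m(t,y)}{\Psi(t,y)^2}
\end{align}
exists for every $x\in\Gamma_t$. We have $\pi(\d t,\d x)=p(t,x)\,\d S(x)\,\d t$. The function $p$ is continuous and at most $C(T-t)^{-1/2}$. It is strictly positive if $D_0$ is connected.
\item[{\rm(iii)}] {\rm(optimality system)} There is a function $v$ on $D$ such that $Y_t=\nabla v(t,X_t)$ for $t<T$ and $\alpha_t=(b-\nabla v)(t,X_t)$ a.e. The function $v+\log\Psi$ extends continuously to $\Gamma\cap\{t<T\}$, and
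\begin{align}\label{system}
\begin{cases}
\displaystyle-\pa_tv-\tfrac12\Delta v-b\cdot\nabla v+\tfrac12|\nabla v|^2=f_1-\int_{\Gamma_t}\dm\psi(t,x,\mu_t)(\cdot)\,p(t,x)\,\d S(x),\\[0.6em]
\pa_tm-\tfrac12\Delta m+\operatorname{div}\left(m(b-\nabla v)\right)=0,\\[0.3em]
v(T,\cdot)=g_1,\qquad m(0,\cdot)=\mu_0 .
\end{cases}
\end{align}
The first equation holds a.e.\ in $D$ and the second in the sense of distributions. The feedback $b-\nabla v$ defines an optimal control on every basis.
\end{itemize}
\end{theorem}

The proof uses the following consequence of linear parabolic theory, which is proved in Appendix~\ref{app}. Suppose that $\Psi$ and each of its $x$-derivatives are Lipschitz in $t$, uniformly in $x$. Let $\beta$, $\nabla\beta$ and $q$ be bounded Borel functions of $(t,x)$. Let $R$ and $R_{t,x}$ be the laws of $\d X=\beta\,\d t+\d W$ started from $\mu_0$ and from $(t,x)$. On path space, define $\tau_\ep$ and $E_\ep$ with the same function $\Psi$, and put
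\begin{align}\label{k}
k(t,x)=\E^{R_{t,x}}\left[e^{\int_t^Tq(s,X_s)\d s};\tau_0=T\right],\qquad \Ec_t=\frac{e^{\int_0^tq(s,X_s)\d s}}{k(0,X_0)} .
\end{align}

\begin{lemma}\label{lem:pde}
\begin{itemize}
\item[{\rm(i)}] On $\overline D\cap\{t<T\}$, the function $k$ is locally in $W^{2,1}_r$ for all finite $r$ and solves
\begin{align*}
\pa_tk+\tfrac12\Delta k+\beta\cdot\nabla k+qk=0 .
\end{align*}
There, $k$ and $\nabla k$ are continuous and $|\nabla k|\leq C(T-t)^{-1/2}$. Moreover, $k>0$ in $D$. On $\Gamma\cap\{t<T\}$, we have $k=0$ and $\nabla k=k_1\nabla\Psi$ with $k_1>0$.
\item[{\rm(ii)}] For $0\leq\ep\leq\ep_0/2$ and $0<t<T$, the measure $\E^R[\Ec_t;X_t\in\cdot\,,\tau_\ep>t]$ has a continuous density $\hat k^\ep(t,\cdot)$. It vanishes on $\{\Psi=\ep\}$. Its gradient is continuous up to this set and is bounded there uniformly in $(t,\ep)$. For Borel $\varphi\geq0$,
\begin{align}\label{exit}
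\E^R\left[\Ec_{\tau_\ep}\varphi(\tau_\ep,X_{\tau_\ep});E_\ep\right]=\frac12\int_0^T\!\!\int_{\{\Psi(t,\cdot)=\ep\}}\varphi\,|\nabla\hat k^\ep|\,\d S\,\d t .
\end{align}
If $D_0$ is connected, then $\nabla\hat k^0\neq0$ on $\Gamma\cap\{0<t<T\}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pressure}]
\emph{Step 1: a problem with a fixed wall.} We show that $\alpha$ minimizes
\begin{align*}
\bar J(\tilde\alpha)&=\bar J_0(\tilde\alpha)-\int_\Gamma\E\left[\dm\psi(t,x,\mu_t)(\tilde X_t)\right]\pi(\d t,\d x),\\
\bar J_0(\tilde\alpha)&=\E\left[\int_0^T\left(\tfrac12|\tilde\alpha_t-b(t,\tilde X_t)|^2+f_1(t,\tilde X_t)\right)\d t+g_1(\tilde X_T)\right],
\end{align*}
among all controls $\tilde\alpha$, on any basis, such that $\Psi(t,\tilde X_t)\geq0$ for all $t$. Here the flow $(\mu_t)$ is frozen. Fix such a control and set
\begin{align*}
z(t,x)=\int\dm\psi(t,x,\mu_t)\,\d(\Law(\tilde X_t)-\mu_t).
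\end{align*}
This function is bounded and continuous. Apply Lemma~\ref{lem:layer} with $\zeta=3\delta-z$. Let $\ell$ and $\tilde\ell$ be $\eta$-trackers of $\xi(t,X_t)$ and $\xi(t,\tilde X_t)$.

Form the disjoint union of the two bases, with weights $1-h$ and $h$, the component being known at time $0$. Use $\alpha+h\dot\ell$ on the first component and $\tilde\alpha+h\dot{\tilde\ell}$ on the second. The resulting state has marginals
\begin{align*}
\mu^h_t=(1-h)\Law(X_t+h\ell_t)+h\Law(\tilde X_t+h\tilde\ell_t),
\end{align*}
and $\sup_t\Wc_1(\mu^h_t,\mu_t)=O(h)$. By \eqref{taylor}, uniformly in $(t,x)$ and in bounded $w$,
\begin{align*}
\psi(t,x+hw,\mu^h_t)=\Psi(t,x)+h\left(\nabla\Psi\cdot w+z+z_\ell\right)(t,x)+O(h^2).
\end{align*}
By Lemma~\ref{lem:layer}, the coefficient of $h$ is at least $\delta$ when $0\leq\Psi\leq\ep$ and $|w-\xi|\leq\eta$. So the new control is admissible for small $h>0$. Differentiating its cost at $h=0$, again with \eqref{taylor}, we get
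\begin{align*}
0\leq DJ(\ell)+\bar J_0(\tilde\alpha)-\bar J_0(\alpha).
\end{align*}
Near the wall, $\Ac\ell\leq5\delta-z$. Thus \eqref{rule}, applied to $-\ell$, gives $DJ(\ell)\leq5\delta\pi(1)-\pi(z)$. Letting $\delta\to0$ yields $\bar J(\tilde\alpha)\geq\bar J(\alpha)$.

\smallskip
\emph{Step 2: reduction to bounded coefficients.} At this point, $\pi$ is only a measure in time. We remove it by integrating in time. Define
\begin{align*}
\Theta(t,y)=g_1(y)+\int_t^Tf_1(s,y)\d s-\int_{\Gamma\cap\{s>t\}}\dm\psi(s,x,\mu_s)(y)\,\pi(\d s,\d x).
\end{align*}
Its $y$-derivatives of positive order are bounded and right-continuous in $t$. For smooth $\varphi$ with bounded derivatives, It\^o's formula gives
\begin{align*}
\E\varphi(\tilde X_s)=\int\varphi\,\d\mu_0+\E\int_0^s\left(\tilde\alpha_t\cdot\nabla\varphi+\tfrac12\Delta\varphi\right)(\tilde X_t)\,\d t.
\end{align*}
Apply this to $g_1$, $f_1(s,\cdot)$ and $\dm\psi(s,x,\mu_s)$, and use Fubini's theorem. Up to a constant independent of $\tilde\alpha$,
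\begin{align*}
\bar J(\tilde\alpha)=\E\int_0^T\left(\tfrac12|\tilde\alpha-b|^2+\tilde\alpha\cdot\nabla\Theta+\tfrac12\Delta\Theta\right)\d t=\E\int_0^T\left(\tfrac12|\tilde\alpha-\beta|^2-q\right)\d t,
\end{align*}
where the functions are evaluated at $(t,\tilde X_t)$ and
\begin{align*}
\beta=b-\nabla\Theta,\qquad q=\tfrac12|\nabla\Theta|^2-b\cdot\nabla\Theta-\tfrac12\Delta\Theta .
\end{align*}
The functions $\beta$, $\nabla\beta$ and $q$ are bounded. Theorem~\ref{thm:smp} gives $\alpha=b-Y$ a.e.\ and $\sup_t\E|Y_t|<\infty$. By \eqref{walltime}, $\Psi$ and its $x$-derivatives are therefore Lipschitz in $t$. Hence Lemma~\ref{lem:pde} applies.

\smallskip
\emph{Step 3: the optimal law.} Let $P$ be the law of $X$, and let $\d Q=\mathbf 1_{\{\tau_0=T\}}\Ec_T\,\d R$. Since $k(0,\cdot)$ is continuous and positive on $\supp\mu_0$, the process $\Ec$ is bounded above and away from $0$. So $Q$ has finite entropy, and its initial law is $\mu_0$. Let $\alpha^Q$ be its drift. By Lemma~\ref{lem:nocontact}, $P(\tau_0=T)=1$. Step 1 and \eqref{entropy} then give
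\begin{align*}
0\geq\bar J(\alpha)-\bar J(\alpha^Q)=H(P|Q)+\frac12\E\int_0^T|\alpha_t-\bar\alpha_t|^2\d t .
\end{align*}
Hence $P=Q$ and $\alpha=\bar\alpha$. For $t<T$, the density process of $Q$ is $\mathbf 1_{\{\tau_0>t\}}\Ec_tk(t,X_t)$. The It\^o--Krylov formula and Girsanov's theorem yield
\begin{align}\label{feedback}
\alpha_t=(\beta+\nabla\log k)(t,X_t),\qquad m=k\,\hat k^0 .
\end{align}
Set $v=\Theta-\log k$. Then $Y_t=\nabla v(t,X_t)$ a.e., and hence for all $t<T$ by right-continuity.

\smallskip
\emph{Step 4: identification of $\pi$.} On $\F_{\tau_\ep}$ restricted to $E_\ep$, the density of $P$ with respect to $R$ is $\Ec_{\tau_\ep}k(\tau_\ep,X_{\tau_\ep})$. With all functions evaluated at $(\tau_\ep,X_{\tau_\ep})$, we obtain
\begin{align*}
\frac1\ep\E[\zeta;E_\ep]&=\E^R\left[\Ec_{\tau_\ep}\zeta\,\frac k\Psi;E_\ep\right],\\
\E[\lambda_\ep\zeta;E_\ep]&=\E^R\left[\Ec_{\tau_\ep}\zeta\,\frac{\left((\nabla k-k\nabla\Theta)\cdot\nabla\Psi\right)^+}{|\nabla\Psi|^2};E_\ep\right].
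\end{align*}
By Lemma~\ref{lem:pde}-(i), both fractions are at most $C(T-t)^{-1/2}$, and both tend to $k_1$ at every point of $\Gamma\cap\{t<T\}$. By \eqref{exit}, the laws of $\tau_\ep$ under $R$ have uniformly bounded densities on $[0,T)$. So the two integrands are bounded in $L^{3/2}(R)$.

Furthermore, $\tau_\ep\uparrow\tau_0$, and $\mathbf 1_{E_\ep}\to\mathbf 1_{E_0}$ outside the $R$-null event $\{X_T\in\Gamma_T\}$. Hence both expectations converge to
\begin{align*}
\E^R\left[\Ec_{\tau_0}(\zeta k_1)(\tau_0,X_{\tau_0});E_0\right]=\frac12\int_0^T\!\!\int_{\Gamma_t}\zeta\,k_1|\nabla\hat k^0|\,\d S\,\d t .
\end{align*}
By Theorem~\ref{thm:smp}-(iii), the second limit is $\pi(\zeta)$. This proves (i) and shows that $\pi$ has the density $\frac12k_1|\nabla\hat k^0|$. By \eqref{feedback}, $m/\Psi^2$ tends to $k_1|\nabla\hat k^0|/|\nabla\Psi|$ at the wall. So this density equals \eqref{pressure}, and the other claims in (ii) follow from Lemma~\ref{lem:pde}.

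We now know that $\Theta$ is absolutely continuous in $t$. Substituting $k=e^{\Theta-v}$ in the equation for $k$ gives the first line of \eqref{system}. The second line is the Fokker--Planck equation of $X$. The boundary and terminal behavior of $v$ follow from $k/\Psi\to k_1>0$ at the wall and $k\to1$ on $D_T$. Finally, the feedback is locally bounded in $D\cap\{t<T\}$. Pathwise uniqueness holds up to the exit time from each compact subset \cite{Ver}, and $X$ never reaches $\Gamma$. By the Yamada--Watanabe theorem, $X$ is a strong solution and can be realized on every basis.
\end{proof}

\begin{remark}
By Step 1, the last term in the first line of \eqref{system} is a running charge which, together with the marginal costs $f_1$ and $g_1$, leads an agent who takes the wall as given to choose the planner's control.
\end{remark}

\subsection{An illustrative example: a floor relative to the mean}

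Let $n=1$ and $X_0=0$. On a fixed basis, consider the problem
\begin{align}\label{example}
\text{minimize }\ J(\alpha)=\frac12\E\int_0^T\alpha_t^2\,\d t\quad\text{subject to }\ X_t\geq\E[X_t]-1\ \text{ for all }t.
\end{align}
Here $\psi(x,\mu)=x-\int y\,\mu(\d y)+1$ and $\pa_\mu\psi=-1$. Every admissible control has a nondegenerate wall, and $\Gamma_t$ is a single point.

If $\kappa$ is a $\frac12$-tracker of $W$, then $-\dot\kappa$ is admissible. By Lemma~\ref{lem:exist}, Theorem~\ref{thm:pressure} and strict convexity, \eqref{example} has a unique solution $\alpha$. Subtracting the mean of a control preserves admissibility, so $\E[\alpha_t]=0$. Write $V_T=J(\alpha)$, and let $p_T(t)$ be the pressure \eqref{pressure}.

In the corresponding MFG, a control $\alpha^*$ with state $X^*$ is an \emph{equilibrium} if it minimizes $J$ among the controls whose states satisfy $\tilde X_t\geq\E[X^*_t]-1$ for all $t$. Let $-\omega_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and set
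\begin{align*}
p_*=\frac{4\omega_1^3}{27}=1.89\ldots
\end{align*}

\begin{theorem}\label{thm:example}
\begin{itemize}
\item[{\rm(i)}] The MFG has exactly one equilibrium. It is given by
\begin{align*}
\alpha^*_t=\alpha_t+\int_t^Tp_T(s)\d s,\qquad\text{and}\qquad J(\alpha^*)=V_T+\frac12\int_0^T\left(\int_t^Tp_T(s)\d s\right)^2\d t .
\end{align*}
\item[{\rm(ii)}] As $T\to\infty$, the measures $p_T(Ts)\,\d s$ converge weakly on $[0,1]$ to $p_*\,\d s$, and
\begin{align*}
V_T\sim\frac{p_*}{2}\,T,\qquad J(\alpha^*)\sim\frac{p_*^2}{6}\,T^3 .
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) In this example, $Y^0_t=\int_t^Tp_T(s)\d s$ and $F^u=\alpha$. So \eqref{Lambda} reads $\Lambda(\ell)=\E\int_0^T\alpha^*_t\dot\ell_t\d t$. Also, $X^*_t-\E[X^*_t]+1=d_t$. If $\tilde X\geq\E[X^*]-1$, then $\ell=\tilde X-X^*$ satisfies $\ell_t\geq-d_t$. Lemma~\ref{lem:converse} with $\zeta=-\Psi$ gives
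\begin{align*}
J(\tilde\alpha)-J(\alpha^*)\geq\Lambda(\ell)\geq0 .
\end{align*}
Thus $\alpha^*$ is an equilibrium. The formula for its cost follows from $\E[\alpha_t]=0$.

Let $\alpha^{**}$ be any equilibrium. Comparing it with $\alpha+\E[\alpha^{**}]$ shows that the admissible control $\alpha^{**}-\E[\alpha^{**}]$ costs at most $V_T$, so it equals $\alpha$. Hence $e=\alpha^{**}-\alpha^*$ is deterministic, and both equilibria have the slack $d$. A bounded shift $\ell$ that vanishes near the wall is a two-sided feasible direction for both, so $\int_0^Te_t\,\E[\dot\ell_t]\d t=0$. Take $\chi^\ep$ from \eqref{chi} with $\Pb(E_\ep)<1$, and choose
\begin{align*}
\ell_t=\frac{\chi^\ep_t}{\E[\chi^\ep_t]}\int_0^te_s\d s .
\end{align*}
Then $\E[\dot\ell]=e$, and therefore $e=0$.

\smallskip
(ii) The function $\phi(x)=\mathrm{Ai}(\omega_1(2x/3-1))$ is positive on $(0,\infty)$, vanishes at $0$ and satisfies
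\begin{align}\label{airy}
-\tfrac12\phi''+p_*x\phi=\tfrac32p_*\phi .
\end{align}
Multiplying \eqref{airy} by $\phi$ and by $x\phi'$ and integrating over $(0,\infty)$, we find
\begin{align*}
\tfrac12\int(\phi')^2=p_*\int(\tfrac32-x)\phi^2=p_*\int(2x-\tfrac32)\phi^2 .
\end{align*}
So the probability measure $\gamma$ on $(0,\infty)$ with density proportional to $\phi^2$ has mean $1$.

\emph{Lower bound.} The process $X+1$ is positive and has mean $1$. Let $B$ be a Brownian motion started from $1$. By \eqref{entropy} and the Gibbs variational inequality,
\begin{align*}
V_T+p_*T\geq-\log\E\left[e^{-p_*\int_0^TB_t\d t};\min_{[0,T]}B>0\right]=-\log(S_T1)(1),
\end{align*}
where $(S_t)$ is the Dirichlet semigroup of $\frac12\pa_x^2-p_*x$ on $(0,\infty)$. Since $\phi$ is the ground state, $S_t$ has norm $e^{-3p_*t/2}$ on $L^2$. Moreover, $(S_11)(x)\leq Ce^{-p_*x}$, and $S_1$ is bounded from $L^2$ to the bounded continuous functions. Hence $(S_T1)(1)\leq Ce^{-3p_*T/2}$ for $T\geq2$, and
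\begin{align}\label{lower}
V_T\geq\tfrac12p_*T-C .
\end{align}

\emph{Upper bound.} Let $U$ be the Ferrari--Spohn diffusion \cite{FS}, with drift $\phi'/\phi$ and unit volatility, started from $z>0$. It stays positive and is ergodic with invariant law $\gamma$. Put $c_z=\gamma([z,\infty))$. Monotonicity in the starting point gives, for all $s$,
\begin{align*}
\E[U_s]\leq\frac1{c_z},\qquad \E[U_s^2]\leq\frac1{c_z}\int x^2\gamma(\d x).
\end{align*}
The law of $U$ on $[0,s]$ has density $\frac{\phi(U_s)}{\phi(z)}\exp\left(p_*\int_0^s(\frac32-U)\right)$ on positive paths, with respect to Wiener measure. Since $\phi$ is bounded, \eqref{entropy}, the ergodic theorem and Fatou's lemma give
\begin{align}\label{energyU}
\frac12\E\int_0^s\left(\frac{\phi'}{\phi}\right)^2(U_r)\,\d r\leq\frac{p_*}{2}s+o(s),\qquad s\to\infty .
\end{align}
Let $w\in C^1([0,1])$ be positive, and set
\begin{align*}
\varrho(t)=c_z\,w(t/T),\qquad s(t)=\int_0^t\varrho(r)^{-2}\d r,\qquad Z_t=\varrho(t)U_{s(t)} .
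\end{align*}
Then $Z$ has unit volatility and drift $\varrho^{-1}(\phi'/\phi)(Z/\varrho)+\dot\varrho Z/\varrho$. This drift is locally Lipschitz on $(0,\infty)$, so $Z$ can be built on our basis from $W$. The state $\tilde X=Z-Z_0$ satisfies
\begin{align*}
\tilde X_t-\E[\tilde X_t]+1\geq1-\E[Z_t]\geq1-w(t/T).
\end{align*}
The second term of the drift has $\mathbb L^2$-norm $O(T^{-1/2})$, and the energy of the first is bounded by \eqref{energyU} at $s=s(T)$. Apply \eqref{subgrad} with $a(t)=1-w(t/T)$. Letting $T\to\infty$ and then $z\to0$, we obtain
\begin{align}\label{upper}
\limsup_{T\to\infty}\left(\frac{V_T}{T}+\int_0^1(1-w(s))\,p_T(Ts)\,\d s\right)\leq\frac{p_*}{2}\int_0^1w(s)^{-2}\d s .
\end{align}

\emph{Conclusion.} Taking $w=1$ in \eqref{upper} and using \eqref{lower} gives $V_T/T\to p_*/2$. Next take $w=1\mp h\varphi$ with $\varphi\in C^1([0,1])$, divide by $h$ and let $h\downarrow0$. This gives
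\begin{align*}
\int_0^1\varphi(s)\,p_T(Ts)\,\d s\to p_*\int_0^1\varphi(s)\,\d s,
\end{align*}
which is the stated weak convergence. Hence $T^{-1}\int_{Ts}^Tp_T(t)\d t\to p_*(1-s)$, boundedly on $[0,1]$. The formula in (i) then yields $J(\alpha^*)/T^3\to p_*^2/6$.
\end{proof}

The equilibrium and the social optimum have the same centered state. The additional effort in equilibrium only moves the whole population, and the floor moves with it.

\begin{remark}\label{rem:fail}
Problem \eqref{example} satisfies the standing assumptions of \cite{BWY} and has an optimal control. By Lemma~\ref{lem:nocontact}, a multiplier $\eta$ that vanishes off the contact set is zero. The normalization in \cite[Theorem 3.12]{BWY} then gives $r_0=1$, the square-integrable solution of the BSDE there is zero, and the minimum condition gives $\alpha=0$. This control is not admissible, so that theorem does not hold as stated. The step that fails is in the proof of the Fritz--John condition, where the normalization of the multipliers is passed to a weak-$*$ limit.
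\end{remark}

\appendix
\section{Proofs of Auxiliary Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:nocontact}]
On $\{\tau_0<T\}$, the drift of $d$ contributes $O(\sqrt h)$ to $d_{\tau_0+h}$, pathwise, by the Cauchy--Schwarz inequality. The martingale part has quadratic variation asymptotic to $|\n_{\tau_0}|^2h$, with $\n_{\tau_0}\neq0$. By time change and the law of the iterated logarithm, $\liminf_{h\downarrow0}h^{-1/2}d_{\tau_0+h}=-\infty$. This contradicts $d\geq0$, so $\tau_0=T$ a.s. The law of $X_T$ is absolutely continuous by \eqref{entropy}, and $\Gamma_T$ is Lebesgue null. Hence $d_T>0$ a.s., and the claim follows by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Write $\d S=a\,\d t+\sigma\,\d W$, with $\operatorname{tr}(\sigma\sigma^\top)\leq c$. For $|e|<\eta$, let $\Phi(e)=-\log(1-|e|^2/\eta^2)$. A direct computation gives
\begin{align*}
\nabla^2\Phi=\frac{2+e\cdot\nabla\Phi}{\eta^2}\,I+\nabla\Phi\otimes\nabla\Phi\leq\left(2|\nabla\Phi|^2+\frac3{\eta^2}\right)I .
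\end{align*}
Solve $\dot\kappa=(1+c)\nabla\Phi(S-\kappa)$, $\kappa_0=S_0$, path by path. Let $T_j$ be the first time at which $\Phi(S-\kappa)=j$, capped at $T$. It\^o's formula and Young's inequality give
\begin{align*}
\E\left[\Phi(S_{T_j}-\kappa_{T_j})\right]+\frac12\E\int_0^{T_j}|\nabla\Phi(S_t-\kappa_t)|^2\d t\leq\frac12\E\int_0^T|a_t|^2\d t+\frac{3cT}{2\eta^2}.
\end{align*}
So the level $j$ is reached with probability $O(1/j)$. Thus $\kappa$ exists on $[0,T]$ with $|S-\kappa|<\eta$, and $\dot\kappa\in\mathbb L^2$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $R^0$ be Wiener measure with initial law $\mu_0$. By \eqref{entropy}, it suffices to minimize
\begin{align*}
H(P|R^0)+\E^P\left[-\int_0^Tb(t,X_t,P_t)\cdot\d X_t+\int_0^T\left(\tfrac12|b|^2+f_0\right)(t,X_t,P_t)\d t+g(X_T,P_T)\right]
\end{align*}
over the laws $P$ whose marginals $P_t$ satisfy $P_0=\mu_0$ and $\int\psi(t,x,P_t)^-P_t(\d x)=0$ for all $t$. The expectation is $O(1+H(P|R^0)^{1/2})$, so a minimizing sequence stays in a sublevel set of the entropy.

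This set is weakly compact. On it, $\E^P[\sup_t|X_t|^2]\leq C$ and $\E^P|X_t-X_s|^2\leq C|t-s|$. The first bound shows that weak convergence implies $\Wc_1$-convergence. So the constraint is closed and the last two terms are continuous in $P$. By the second bound and the Lipschitz continuity of $b$, the expected stochastic integral is the uniform limit of its expected Riemann sums, so it is also continuous. Lower semicontinuity of the entropy completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
Let $\theta\in C_c^\infty((-\ep_0,\ep_0))$ equal $1$ on $[-3\ep_0/4,3\ep_0/4]$. The field
\begin{align*}
-\theta(\Psi)\,\pa_t\Psi\,\nabla\Psi/|\nabla\Psi|^2
\end{align*}
has compact support and bounded $x$-derivatives of all orders. Its flow is smooth in $x$ and, together with its $x$-derivatives, Lipschitz in $t$. The flow preserves $\Psi$ on $\{|\Psi|\leq\ep_0/2\}$.

In the coordinates of this flow, $\{\Psi>\ep\}$ is a cylinder whose base has a compact boundary, smooth uniformly in $\ep\in[0,\ep_0/2]$. The equation in (i) and its adjoint,
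\begin{align}\label{forward}
\pa_t\hat k=\tfrac12\Delta\hat k-\beta\cdot\nabla\hat k+(q-\operatorname{div}\beta)\hat k,
\end{align}
become uniformly parabolic equations with Lipschitz leading coefficients and bounded lower-order coefficients. We use three standard facts about such equations; see \cite[Chapter IV, Sections 9--10]{LSU} and \cite[Chapters II and VII]{Lieb}.
\begin{itemize}
\item[(a)] The problem with zero lateral data and $C_c^\infty$ initial data (terminal data, for the backward equation) has a solution in $W^{2,1}_r$ for every $r\in(1,\infty)$.
\item[(b)] Consider a solution with zero lateral data in the intersection of the domain with a parabolic cylinder of radius $\varrho\leq1$. Its $W^{2,1}_r$ norm in the half-size cylinder is controlled by its supremum, in scale-invariant form. In particular, its gradient there is H\"older continuous and at most $C/\varrho$ times that supremum.
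\item[(c)] The strong maximum principle and Hopf's boundary lemma hold.
\end{itemize}

(i) Solve the backward equation with terminal data $\varphi_j\in C_c^\infty(D_T)$, where $0\leq\varphi_j\uparrow1$. By the It\^o--Krylov formula, the solutions are given by the first formula in \eqref{k} with the additional factor $\varphi_j(X_T)$. They are uniformly bounded and increase to $k$. Fact (b), with $\varrho$ comparable to $\sqrt{T-t}$, gives the regularity and the gradient bound. Fact (c), applied in each component of the cylinder, gives $k>0$ and $k_1>0$.

(ii) Approximate the measure $\mu_0/k(0,\cdot)$ weakly by smooth nonnegative densities, supported in a fixed compact set $K\subset\{\Psi(0,\cdot)>\ep_0\}$. Solve \eqref{forward} in $\{\Psi>\ep\}$ with these initial data. Integration by parts against the backward solutions from (a), with any terminal time, identifies the solutions as the weighted densities of the killed diffusion.

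By Aronson's bound \cite{Aronson}, these densities are at most $Ct^{-n/2}\exp(-\operatorname{dist}(x,K)^2/(Ct))$. This is bounded on a neighborhood of $\{0\leq\Psi\leq\ep_0\}$. There the solutions extend by zero to negative times, so (b) gives estimates that are uniform in the approximation, in $\ep$ and in $t\in[0,T]$. The backward solutions are continuous at time $0$, so the approximations converge to $\hat k^\ep$, which inherits these estimates.

For smooth $\varphi$ supported in $\{t<T,\ |\Psi|<\ep_0\}$, It\^o's formula gives
\begin{align*}
\E^R\left[\Ec_{\tau_\ep}\varphi(\tau_\ep,X_{\tau_\ep});E_\ep\right]=\iint_{\{\Psi>\ep\}}\left(\pa_t\varphi+\tfrac12\Delta\varphi+\beta\cdot\nabla\varphi+q\varphi\right)\hat k^\ep\,\d x\,\d t .
\end{align*}
Integrating by parts, and using \eqref{forward} and $\hat k^\ep=0$ on $\{\Psi=\ep\}$, we obtain \eqref{exit} for such $\varphi$, and hence as an identity of measures. The last assertion follows from (c).
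\end{proof}

\end{document}
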